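\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym,algorithmic,cite}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}
\newcommand{\R}{{\bf R}}
\newcommand{\Rn}{{\bf R}^n}
\newcommand{\bx}{\bar x}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A global Newton method for max functions, \\ sublinear in the number of pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum of $k$ functions with $M$-Lipschitz Hessians, given an oracle that returns the value, gradient and Hessian of one unnamed active piece. Near a nondegenerate minimizer, the bundle Newton method of Lewis and Wylie spends $k$ calls to imitate each Newton step. We show that, globally, convexity permits a smaller overhead. When the pieces are convex, a deterministic method starting within distance $R$ of a minimizer reaches accuracy $\epsilon$ in $k + k^{5/7}(MR^3/\epsilon)^{2/7}$ calls, up to logarithmic factors, in any dimension and with no nondegeneracy assumption. Neither exponent in this bound can be reduced by a deterministic method. Without convexity the saving disappears: the deterministic complexity of near stationarity is of order exactly $k\epsilon^{-3/2}$.
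\end{abstract}
\medskip

\noindent{\bf Key words:} nonsmooth optimization, bundle method, Newton method, oracle complexity, inscribed ellipsoid

\section{Introduction}
For smooth convex objectives, the global value of second-order information is well understood. Suppose that the Hessian is $M$-Lipschitz and that we start within distance $R$ of a minimizer. In terms of the ratio
\[
\kappa ~=~ \frac{MR^3}{\epsilon},
\]
accuracy $\epsilon$ costs on the order of $\kappa^{2/7}$ evaluations of the function and its first two derivatives \cite{MS,KG,CHJJS}, and in high dimension no deterministic method does better \cite{ASS}.

For general nonsmooth convex objectives, Hessians give no such help in the worst case \cite{NY}. Lewis and Wylie \cite{LW} proposed an intermediate, {\em semi-structured} model. The objective is a maximum of $k$ smooth pieces, but the oracle reports derivatives only for a piece active at the query point, without naming it. Their bundle Newton method converges $k$-step quadratically to a nondegenerate minimizer, provided that it starts nearby with one point in each activity region. They left globalization as an open challenge.

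Later work has followed two paths. Among first-order methods, survey descent \cite{HL} converges linearly near the minimizer, and bundle methods converge linearly from any start under quadratic growth \cite{ZS}. The accelerated versions of Lin and Zhang \cite{LZ1,LZ2} need $k$ times as many calls as the optimal smooth method. Among second-order methods, Gebken and Ulbrich obtain local superlinear convergence from maxima of Taylor models \cite{GU1}, and supply starting data, for their method and for that of \cite{LW}, by a trust region scheme \cite{GU2}. We know of no published analogue of the $\kappa^{2/7}$ bound for this oracle.

These results suggest a guess. If each step of a smooth method requires refreshing $k$ local models, then the global cost should be $k\kappa^{2/7}$. Our main result, Theorem~\ref{main}, shows that the guess is too pessimistic. For convex pieces, a deterministic method needs only
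\begin{equation} \label{headline}
\tilde O\big( k + k^{5/7} \kappa^{2/7} \big)
\end{equation}
calls, where the tilde hides logarithmic factors. The bound counts every call and is independent of the dimension. It assumes neither strong convexity, nor affine independence of gradients, nor strict complementarity. Under quadratic growth, a final phase converges superlinearly.

Savings of this kind are familiar for finite sums \cite{WS,ZCLZ}, and for maxima with accessible components \cite{CJJS}. There they come from sampling the components at random. Here we can neither choose a piece nor recognize it, and we exploit instead the fact that the oracle always reports a largest one.

We also prove lower bounds. Every deterministic method needs
\[
\Omega\big( k + k^{7/9}\kappa^{2/9} + k^{4/7}\kappa^{2/7} \big)
\]
calls, so neither exponent in (\ref{headline}) can be reduced. The two bounds do not match for all pairs $(k,\kappa)$: they can differ by a factor as large as $k^{1/7}$. For nonconvex pieces our bounds match up to a constant, and show that the full factor $k$ is then unavoidable.

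\section{An algorithm for reaching a level in a ball}
Throughout, the objective has the form
\[
f(x) ~=~ \max_{i=1,\ldots,k} f_i(x) \qquad (x \in \Rn),
\]
where each {\em piece} $f_i \colon \Rn \to \R$ is twice differentiable and, for a constant $M>0$, satisfies
\[
\|\nabla^2 f_i(x) - \nabla^2 f_i(y)\| ~\le~ M|x-y| \qquad (x,y \in \Rn).
\]
Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. Unless we say otherwise, the pieces are convex. A call at $x$ returns $f(x)$, $\nabla f_i(x)$ and $\nabla^2 f_i(x)$ for some index $i$ with $f_i(x) = f(x)$. The index is withheld, and ties may be broken arbitrarily. We assume that $M$ and $k$ (or upper bounds) are known. We count only oracle calls, and we solve subproblems exactly. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

The core algorithm works in a closed ball $X$, with center $x_0$ and radius $r$, on which all subgradients of $f$ have norm at most $G$. Given a level $\tau$ and a tolerance $\eta>0$, it seeks a point in $X$ with value at most $\tau+\eta$. For a large absolute constant $C$, set
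\[
\Lambda_0 = \log\Big( 2+k+\frac{Gr+Mr^3}{\eta} \Big), \qquad
N = \Big\lceil C \Big( k+\frac{Mr^3}{\eta} \Big) \Lambda_0^2 \Big\rceil,
\]
\[
\bar m = \lceil \log_2 N \rceil, \qquad \delta = 4Mr\bar m + \frac{\eta}{r^2}.
\]

\subsubsection*{Cuts}
Suppose that the $j$th call, at $x_j \in X$, returns a value $f(x_j) > \tau+\eta$, a gradient $g_j$, and a Hessian $H_j$. We refer to this information as {\em cut} $j$, and define
\begin{eqnarray*}
l_j(x) &=& f(x_j) + g_j^T(x-x_j), \\
B_j &=& H_j (H_j+\delta I)^{-1} H_j, \\
b_j(x) &=& \tfrac{1}{48}(x-x_j)^T B_j (x-x_j).
\end{eqnarray*}
The cuts collected so far define the compact convex set
\[
Z ~=~ \{ x \in X : l_j(x) + 4b_j(x) \le \tau ~\mbox{for all}~ j \}.
\]

\subsubsection*{Groups}
We arrange the cuts into overlapping groups with similar Hessians. Each cut $p$ opens the groups $\gamma = (p,m)$, for $m=0,1,\ldots,\bar m$. The group $(p,m)$ has weight $\pi_\gamma = 2^{-m}$ and matrix $Q_\gamma = H_p+\delta I$, and it {\em admits} any cut $j$ satisfying $\|H_j-H_p\| \le 2Mrm$.

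On arrival, cut $j$ considers $p=1,2,\ldots,j$ in turn, joining every group $(p,m)$ that admits it. It stops after the first $p$ for which the total weight it has joined is at least one. Since the group $(j,0)$ admits it, that total always ends in the interval $[1,3)$.

\subsubsection*{The potential}
The {\em scales} are the numbers $s = \eta,2\eta,4\eta,\ldots$, ending with the first that is at least $2Gr$. For a group $\gamma$, a scale $s$, and a member $j \in \gamma$, define
\[
a_j ~=~ \Big( \frac{\sqrt s}{8} Q_\gamma^{-1/2} g_j \,,\, 8s \Big) \in \R^{n+1},
\qquad
d_j(x) ~=~ s + \tau - l_j(x) - b_j(x),
\]
suppressing $\gamma$ and $s$ from the notation. On the set $Z$ we have $0 \le \tau - l_j \le 2Gr$ and
\begin{equation} \label{radii}
s + \tfrac34(\tau-l_j) ~\le~ d_j ~\le~ s + \tau - l_j, \qquad b_j \le \tfrac13 d_j .
\end{equation}
For positive definite matrices $\Sigma$ of order $n+1$, consider the nonnegative function
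\[
K(\Sigma) ~=~ \tfrac12\big( \tr\Sigma - (n+1) - \log\det\Sigma \big).
\]
For $x \in Z$ we then define
\begin{eqnarray*}
V_{\gamma,s}(x) &=& \min\big\{ K(\Sigma) : a_j^T\Sigma a_j \le d_j(x)^2 ~\mbox{for all}~ j \in \gamma \big\}, \\
U(x) &=& \frac{\delta}{2\eta}|x-x_0|^2 + \sum_\gamma \pi_\gamma \sum_s V_{\gamma,s}(x).
\end{eqnarray*}
Empty groups contribute zero. In the variables $x$ and $\Sigma^{1/2}$ (one matrix for each group and scale), minimizing $U$ over $Z$ is an explicit convex program. When $Z$ is nonempty, the minimum is attained, because $K$ has compact level sets.

\begin{alg}[Reaching the level $\tau+\eta$ in the ball $X$] \label{core}
{\rm
\begin{algorithmic}
\STATE
\FOR{$j=1,2,\ldots,N$}
\IF{$Z = \emptyset$}
\RETURN{\em Failure};
\ENDIF
\STATE choose $x_j$ minimizing $U$ over $Z$, and call the oracle at $x_j$;
\IF{$f(x_j) \le \tau+\eta$}
\RETURN{$x_j$};
\ENDIF
\STATE add cut $j$, updating the set $Z$, the groups, and the potential $U$;
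\ENDFOR
\RETURN{\em Failure}.
\end{algorithmic}
}
\end{alg}

\section{Motivating the method}
\subsection{A baseline}
The simplest way to use Hessians is to minimize the maximum of the Taylor models, as in \cite{GU1}. A pigeonhole argument then gives the following estimate.

\begin{lem} \label{baseline}
For pieces that need not be convex, $k+1$ calls in a ball $X$ of radius $r$ suffice to find a point with value at most $\min_X f + \frac83 Mr^3$.
\end{lem}

\pf
Call first at the center, and thereafter at a minimizer over $X$ of the maximum of the quadratic Taylor models found so far. On $X$, each model is within $\frac43 Mr^3$ of its piece, so each of these minimum values is at most $\min_X f + \frac43 Mr^3$. One of the first $k+1$ calls returns a piece already seen. At that point, $f$ exceeds the earlier model of that piece by at most $\frac43 Mr^3$.
\finpf

\noindent
Up to logarithms, Algorithm \ref{core} uses the same number of calls to reach the much better accuracy $Mr^3/k$. This factor $k$ is the source of the saving in (\ref{headline}).

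\subsection{The three ingredients}
Taylor models cannot deliver that accuracy directly, since they may overestimate $f$ by a multiple of $Mr^3$. Our first ingredient is a true minorant, $l_j+4b_j$, which retains a fixed fraction of all curvature larger than $\delta$.

The second ingredient is a potential that counts pieces without knowing their names. The term $V_{\gamma,s}$ measures how far a reference ellipsoid must shrink to fit inside a family of slabs. Cuts from a single piece have nearly parallel normals $a_j$, and so together force shrinkage in only one direction. This idea descends from the method of inscribed ellipsoids \cite{TKE}, and from the weighted barriers of \cite{Vaidya,LS}. Because the reference ellipsoid is shaped by $Q_\gamma$, curvature that the oracle has already reported costs nothing. We need several scales because the curvature that a group contributes to $U$ decreases as its slacks grow.

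The third ingredient keeps each piece from spreading across too many groups. The geometric weights are a deterministic version of the random radii used in decompositions of metric spaces \cite{Bartal}.

\section{A quadratic minorant tool}
For a positive semidefinite matrix $Q$, write $|u|_Q = \sqrt{u^TQu}$. The result below rests on one observation. If we translate both arguments of a Bregman distance together, we obtain a nonnegative function whose gradient is the error in the Newton model of the gradient. Glaeser's inequality \cite{Glaeser} then bounds that error.

\begin{thm} \label{tool}
Consider a convex function $\phi \colon \Rn \to \R$ with $M$-Lipschitz Hessian, vectors $x,u \in \Rn$, and a constant $\delta>0$ with $\delta \ge 2M|u|$. Define
\[
H = \nabla^2\phi(x), \qquad Q = H+\delta I, \qquad
D = \phi(x+u) - \phi(x) - \nabla\phi(x)^Tu.
\]
Then
\[
|Hu|^2_{Q^{-1}} \le 12D \qquad \mbox{and} \qquad
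|\nabla\phi(x+u) - \nabla\phi(x)|^2_{Q^{-1}} \le 24D.
\]
\end{thm}

\pf
By convexity, the function
\[
\psi(y) ~=~ \phi(x+y+u) - \phi(x+y) - \nabla\phi(x+y)^Tu \qquad (y \in \Rn)
\]
is nonnegative. Its gradient
\[
\nabla\psi(y) ~=~ \int_0^1 \big( \nabla^2\phi(x+y+tu) - \nabla^2\phi(x+y) \big) u \, dt
\]
is $\delta$-Lipschitz. Hence the vector
\[
e ~=~ \nabla\psi(0) ~=~ \nabla\phi(x+u) - \nabla\phi(x) - Hu
\]
satisfies $0 \le \psi(-e/\delta) \le D - |e|^2/(2\delta)$. In particular, $|e|^2_{Q^{-1}} \le 2D$.

Now let $w = Q^{-1}Hu$ and $\nu = |w|_Q = |Hu|_{Q^{-1}}$. Since $0 \preceq Q^{-1}H \preceq I$, the segment from $x+u$ to $x+u-w$ lies within distance $|u|$ of $x$, so along it we have $\nabla^2\phi \preceq Q$. At the point $x+u-w$, the function $\phi$ lies above its linear approximation at $x$. Expanding around $x+u$ therefore shows
\[
0 ~\le~ D - (Hu+e)^Tw + \tfrac12\nu^2 ~\le~ D - \tfrac12\nu^2 + \nu\sqrt{2D}.
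\]
We deduce $\nu \le (2+\sqrt2)\sqrt D$, and hence $|Hu+e|_{Q^{-1}} \le (2+2\sqrt2)\sqrt D$. Squaring gives both inequalities.
\finpf

\noindent
If cut $j$ comes from the piece $f_i$, then the first inequality gives
\begin{equation} \label{minorant}
l_j + 4b_j ~\le~ f_i ~\le~ f \qquad \mbox{on}~X.
\end{equation}
We also have $B_j \preceq H_j \preceq B_j + \delta I$. Every member $j$ of a group $\gamma = (p,m)$ satisfies $\|H_j-H_p\| \le \delta/2$, and hence
\begin{equation} \label{compare}
\tfrac12(H_j+\delta I) ~\preceq~ Q_\gamma
\qquad \mbox{and} \qquad
B_j ~\preceq~ Q_\gamma ~\preceq~ B_j + 3\delta I.
\end{equation}

\section{Counting the oracle calls}
We show that the potential stays small at every point with value at most $\tau$, whereas each cut raises its minimum by a constant. Denote by $k_\gamma$ the number of distinct pieces contributing cuts to the group $\gamma$.

\begin{lem} \label{groups}
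Throughout Algorithm \ref{core}, we have $\sum_\gamma \pi_\gamma k_\gamma \le 7k$.
\end{lem}

\pf
Fix a piece that has contributed a cut. We show that the groups it meets have total weight at most seven. Among the groups $(p,m)$ that it meets, consider one with the largest index $p = p^*$, and a cut $j$ in that group coming from this piece. Then $j$ has joined every group $(p,m)$ with $p \le p^*$ that admits it.

The Hessians of one piece differ by at most $2Mr$ on $X$. Hence, if the piece meets a group $(p,m)$ with $m<\bar m$, then $j$ belongs to the group $(p,m+1)$. These groups therefore have total weight at most $2 \cdot 3$. The groups with $m = \bar m$ have total weight at most $N2^{-\bar m} \le 1$.
\finpf

\begin{prop} \label{upper}
Throughout Algorithm \ref{core}, any point $x^* \in X$ with $f(x^*) \le \tau$ lies in $Z$, and satisfies
\[
U(x^*) ~=~ O\Big( \bar m\frac{Mr^3}{\eta} + k\Lambda_0^2 \Big).
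\]
\end{prop}

\pf
The first claim follows from (\ref{minorant}). Fix a group $\gamma$ and a scale $s$. For each piece $f_i$ meeting the group, define a vector $a_i^*$ by the formula for $a_j$, with $\nabla f_i(x^*)$ in place of $g_j$. If $j \in \gamma$ comes from $f_i$, then Theorem \ref{tool}, with (\ref{compare}) and (\ref{radii}), gives
\[
|a_j - a_i^*|^2 ~\le~ \frac{s}{64} \cdot 48 \big( f_i(x^*) - l_j(x^*) \big)
~\le~ \tfrac34 s \big( \tau - l_j(x^*) \big) ~\le~ \tfrac14 d_j(x^*)^2.
\]
Let $P$ be the orthogonal projection onto the span of the vectors $a_i^*$, which has rank at most $k_\gamma$. Set $\zeta = (10+Gr/\eta)^{-1}$ and $\Sigma = \zeta^2P + (I-P)$. Since $s \ge \eta$ and $Q_\gamma \succeq (\eta/r^2)I$, we have
\[
\zeta^2|a_j|^2 ~\le~ \zeta^2 s^2 \Big( 64 + \frac{G^2r^2}{64\eta^2} \Big) ~\le~ \tfrac34 s^2 .
\]
Consequently $a_j^T\Sigma a_j \le \zeta^2|a_j|^2 + |a_j-a_i^*|^2 \le d_j(x^*)^2$, so
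\[
V_{\gamma,s}(x^*) ~\le~ K(\Sigma) ~\le~ k_\gamma \log(1/\zeta).
\]
There are $O(\Lambda_0)$ scales, and the first term in $U$ is at most $\delta r^2/(2\eta)$. Lemma~\ref{groups} now completes the proof.
\finpf

The next result is the heart of the analysis.

\begin{prop} \label{progress}
There is an absolute constant $c>0$ with the following property. If Algorithm \ref{core} adds a cut at the point $x$, thereby updating $Z$ and $U$ to $Z^+$ and $U^+$, then
\[
U^+(x') ~\ge~ U(x) + c \qquad \mbox{for all}~ x' \in Z^+.
\]
\end{prop}

\pf
Fix $x' \in Z^+ \subset Z$, and let $v = x'-x$. We regard the groups opened by the new cut as previously present but empty. For each group and scale, let $\Sigma$ attain $V_{\gamma,s}(x)$, and let $\Sigma'$ attain $V^+_{\gamma,s}(x')$. Sums over $j$ range over the old members of the group, and $d_j$ means $d_j(x)$.

\medskip\noindent
{\em Optimality conditions.}
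The point $x$ and the matrices $\Sigma$ solve a smooth problem with the abstract constraint $x \in Z$. Shrinking the matrices strictly decreases all the constraint functions $a_j^T\Sigma a_j - d_j(x)^2$, so Lagrange multipliers exist. Thus, for each group and scale, there are weights $w_j \ge 0$, vanishing unless $a_j^T\Sigma a_j = d_j^2$, with
\begin{equation} \label{john}
\Sigma^{-1} ~=~ I + \sum_j w_j \frac{a_ja_j^T}{d_j^2},
\end{equation}
and these weights satisfy
\[
\frac{\delta}{\eta}(x-x_0)^Tv ~\ge~ \sum_\gamma \pi_\gamma \sum_s \sum_j w_j \frac{\nabla d_j(x)^Tv}{d_j}.
\]
Define
\[
\rho_j = \frac{d_j(x')}{d_j} - 1 > -1, \qquad \beta_j = \frac{v^TB_jv}{48 d_j} \ge 0.
\]
Since the function $d_j(\cdot)$ is quadratic, $\nabla d_j(x)^Tv/d_j = \rho_j+\beta_j$. We deduce
\begin{equation} \label{excess}
U^+(x') - U(x) ~\ge~ \frac{\delta}{2\eta}|v|^2 + \sum_\gamma \pi_\gamma \sum_s E_{\gamma,s},
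\end{equation}
where $E_{\gamma,s} = K(\Sigma') - K(\Sigma) + \sum_j w_j(\rho_j+\beta_j)$.

\medskip\noindent
{\em Two lower bounds for $E_{\gamma,s}$.}
Let $Y = \Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ and $u_j = \Sigma^{1/2}a_j/d_j$. Then $|u_j|=1$ whenever $w_j>0$, and $u_j^TYu_j \le (1+\rho_j)^2$. Equation (\ref{john}) becomes $I - \Sigma = \sum_j w_ju_ju_j^T$. Furthermore,
\[
K(\Sigma') - K(\Sigma) ~=~ \tfrac12\tr\big( \Sigma(Y-I) \big) - \tfrac12\tr\log Y.
\]
Since $Y-I \succeq \log Y$, the right-hand side is at least $-\frac12\sum_j w_j u_j^T(\log Y)u_j$, which by Jensen's inequality is at least $-\sum_j w_j\log(1+\rho_j)$. Hence
\begin{equation} \label{first}
E_{\gamma,s} ~\ge~ \sum_j w_j\big( \rho_j - \log(1+\rho_j) + \beta_j \big)
~\ge~ \sum_j w_j \Big( \frac{\rho_j^2}{2(1+|\rho_j|)} + \beta_j \Big) ~\ge~ 0.
\end{equation}
The same right-hand side also equals $K(Y) - \frac12\sum_j w_j(u_j^TYu_j-1)$, so
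\begin{equation} \label{second}
E_{\gamma,s} ~\ge~ K(Y) - \tfrac12\sum_j w_j\rho_j^2 .
\end{equation}
We note that if $|a|_{\Sigma'} \le \frac12|a|_\Sigma$ for some nonzero vector $a$, then $Y$ has an eigenvalue at most $\frac14$, and hence $K(Y) > 0.3$.

The groups joined by the new cut have total weight at least one. By (\ref{excess}) and (\ref{first}), it therefore suffices to rule out, for small $c$, the possibility that one such group $\gamma$ satisfies
\begin{equation} \label{small}
\frac{\delta}{2\eta}|v|^2 < c \qquad \mbox{and} \qquad E_{\gamma,s} < c \quad \mbox{for all scales}~ s.
\end{equation}
Assume (\ref{small}). Denote the new gradient by $g$, and the corresponding vector and function at each scale by $a$ and $d(\cdot)$.

\medskip\noindent
{\em Choosing a scale.}
Call a scale $s$ {\em loaded} if $\sum_j w_j/d_j \ge 1/(64s)$. If $s$ is not loaded, then, since $d_j \ge s$, equation (\ref{john}) shows that the last diagonal entry of $\Sigma^{-1}$ is at most two. By the Cauchy--Schwarz inequality, any vector $z$ with last component $8s$ then satisfies
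\begin{equation} \label{thick}
|z|_\Sigma ~\ge~ \sqrt{32}\, s.
\end{equation}
At the largest scale, (\ref{radii}) gives $|a|_{\Sigma'} \le d(x') \le 2s$. If that scale were not loaded, we would have $|a|_{\Sigma'} \le \frac12|a|_\Sigma$. Moreover the group would have no old members, since any such member satisfies $|a_j|_\Sigma \le d_j \le 2s$. Inequality (\ref{second}) would then give $E_{\gamma,s} > 0.3$, contradicting (\ref{small}).

We can therefore consider the smallest loaded scale $s^*$. At that scale, (\ref{first}) gives $\sum_j w_j\beta_j < c$, whereas (\ref{compare}) gives $48 d_j\beta_j \ge |v|^2_{Q_\gamma} - 3\delta|v|^2$. Hence
\[
|v|^2_{Q_\gamma} ~\le~ 3\delta|v|^2 + 48 \cdot 64\, c s^*.
\]
From now on we work at the scale $s = \max\{\eta, s^*/2\}$. We then have $|v|^2_{Q_\gamma} = O(cs)$. Either $s = \eta$ or $s$ is not loaded, so in both cases (\ref{thick}) implies
\begin{equation} \label{shallow}
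s - \eta ~\le~ \frac{|a|_\Sigma}{\sqrt{32}}.
\end{equation}

\medskip\noindent
{\em The step is short.}
The vector $\hat v = (8s^{-1/2}Q_\gamma^{1/2}v,0)$ satisfies
\[
|\hat v|^2 = O(c), \qquad a^T\hat v = g^Tv, \qquad a_j^T\hat v = g_j^Tv.
\]
Define $\nu = |\hat v|_{\Sigma^{-1}}$ and $t_j = g_j^Tv/d_j$. Then $|t_j| \le \nu$, and by (\ref{john}),
\[
\nu^2 ~=~ |\hat v|^2 + \sum_j w_jt_j^2.
\]
By (\ref{compare}) we have $\beta_j \le |v|^2_{Q_\gamma}/(48s) = O(c)$, so $\beta_j \le \frac19$ for small $c$. The Cauchy--Schwarz inequality and (\ref{radii}) give
\[
|\nabla b_j(x)^Tv| ~\le~ 2\sqrt{b_j(x)d_j\beta_j} ~\le~ 2d_j\sqrt{\beta_j}.
\]
Since $\rho_j + t_j = -\nabla b_j(x)^Tv/d_j - \beta_j$, we deduce $|\rho_j+t_j| \le 3\sqrt{\beta_j}$, and hence $|\rho_j| \le \nu+1$. Inequality (\ref{first}) now shows
\[
\sum_j w_j\rho_j^2 \le 2(\nu+2)c \qquad \mbox{and} \qquad \sum_j w_j\beta_j \le c,
\]
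and therefore
\[
\nu^2 ~\le~ O(c) + 2\sum_j w_j\rho_j^2 + 18\sum_j w_j\beta_j ~=~ O\big( c(1+\nu) \big).
\]
We conclude that $\nu = O(\sqrt c)$ and $\sum_j w_j\rho_j^2 = O(c)$.

Finally, since $f(x) > \tau+\eta$, inequality (\ref{shallow}) gives, for small $c$,
\[
|a|_{\Sigma'} ~\le~ d(x') ~\le~ s - \eta - g^Tv
~\le~ \Big( \frac{1}{\sqrt{32}} + \nu \Big)|a|_\Sigma ~\le~ \tfrac12|a|_\Sigma .
\]
By (\ref{second}) we have $E_{\gamma,s} \ge 0.3 - O(c)$, contradicting (\ref{small}) when $c$ is small.
\finpf

Together, the two propositions give the estimate that we seek.

\begin{thm} \label{ball}
If $\min_X f \le \tau$, then Algorithm \ref{core} does not fail. Consequently we can find a point in $X$ with value at most $\min_X f + \eta$ using
\[
O\Big( \Big( k+\frac{Mr^3}{\eta} \Big)\Lambda_0^3 \Big)
\]
calls, all in $X$.
\end{thm}

\pf
By Proposition \ref{upper}, the set $Z$ is never empty. Since $U \ge 0$, adding $N$ cuts would imply
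\[
cN ~=~ O\Big( \bar m\frac{Mr^3}{\eta} + k\Lambda_0^2 \Big).
\]
But $\bar m = O(\log C + \Lambda_0)$, so this is impossible when $C$ is large enough.

For the second claim, start with the interval $[f(x_0)-Gr,f(x_0)]$, which contains $\min_X f$. Run the algorithm with $\tau$ equal to the midpoint and with tolerance $\eta/3$. After a failure we raise the lower endpoint to $\tau$. Otherwise we replace the upper endpoint by the best value found. An interval of length $L$ thus becomes one of length at most $L/2+\eta/3$, so $O(\Lambda_0)$ repetitions suffice.
\finpf

\section{Minimizing convex max functions}
We now place the algorithm inside an accelerated proximal point scheme \cite{Guler}, balancing inner and outer work as in \cite{LMH,CJJS}. As in \cite{KG}, we need no search for the proximal parameter: long steps cost more, but their total length is bounded.

\begin{thm}[Global complexity for convex max functions] \label{main}
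\mbox{}\\
Suppose that $f$ has a minimizer $\bx$ with $|\bx| \le R$, and that its subgradients have norm at most $G$ on the ball of radius $20R$ around zero. Given $k$, $M$, $R$, $G$ and $\epsilon>0$, a deterministic method finds a point with value at most $\min f+\epsilon$ using
\[
O\big( k\Lambda^5 + k^{5/7}\kappa^{2/7}\Lambda^4 \big)
\]
oracle calls, where $\kappa = MR^3/\epsilon$ and $\Lambda = \log(2+k+\kappa+GR/\epsilon)$.
\end{thm}

\pf
We proceed in stages. Each stage starts with a number $\Delta>\epsilon$ and a point $x_0$ satisfying $|x_0-\bx| \le 2R$ and $f(x_0) - \min f \le \Delta$. It returns a point with the same properties for $\Delta/2$. Initially $x_0=0$ and $\Delta=GR$. In each stage, set
\[
T = \Big\lceil \Big( \frac{MR^3}{k\Delta} \Big)^{2/7} \Big\rceil, \qquad
\mu = \frac{\Delta T^2}{R^2}, \qquad
\xi = \frac{R}{40T^3}.
\]

\medskip\noindent
{\em One proximal step.}
Given a point $y$ with $|y-\bx| \le 2R$, let $p$ minimize the function $F = f + \frac{\mu}{2}|\cdot-y|^2$. Comparing $p$ with $\bx$ shows that both $|p-y|$ and $|p-\bx|$ are at most $2R$. We claim that we can find a point $x$ with
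\begin{equation} \label{prox}
F(x) ~\le~ F(p) + \tfrac12\mu\xi^2, \qquad \mbox{and hence} \qquad |x-p| \le \xi,
\end{equation}
using $O\big( \Lambda^4 (k + M(|p-y|+\xi)/\mu) \big)$ calls.

The function $F$ is again a maximum of $k$ convex pieces with $M$-Lipschitz Hessians, and we can simulate its oracle. Applying Theorem \ref{ball} on a ball of radius $r$, with $\eta = \mu r^2/32$, costs $O((k+Mr/\mu)\Lambda_0^3)$ calls. By strong convexity, the output lies within distance $r/4$ of the minimizer of $F$ over that ball.

Do this for balls centered at $y$, with radii $r = \xi,2\xi,4\xi,\ldots$, until the output lies within distance $r/2$ of $y$. The minimizer over the last ball is interior, so it equals $p$. The test succeeds once $r \ge 4|p-y|$, so the last radius is at most $\max\{\xi,8|p-y|\}$. Then, as long as $r > 4\xi$, recenter at the output, divide the radius by four, and repeat. Each new ball contains $p$, and the final output satisfies (\ref{prox}). We use $O(\Lambda)$ balls, all within distance $20R$ of zero. On each, $F$ has subgradients of norm at most $G+O(\mu R)$, and $r \ge \xi$, so $\Lambda_0 = O(\Lambda)$. The claim follows.

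\medskip\noindent
{\em One stage.}
Set $z_0=0$. For $i=1,2,\ldots,4T$, define
\[
y_i ~=~ \Big( 1-\frac1T \Big)x_{i-1} + \frac1T z_{i-1},
\]
find a point $x_i$ satisfying (\ref{prox}) for $y=y_i$, and set $z_i = z_{i-1} + T(x_i-y_i)$.

Assume inductively that $x_{i-1}$ and $z_{i-1}$ lie within distance $2R$ of $\bx$. The point $u = (1-\frac1T)x_{i-1} + \frac1T\bx$ then satisfies $|u-p| \le 4R$, so strong convexity and (\ref{prox}) give
\[
F(x_i) + \frac{\mu}{2}|u-x_i|^2 ~\le~ F(u) + 5\mu R\xi ~=~ F(u) + \frac{\Delta}{8T}.
\]
Notice that $u-y_i = (\bx-z_{i-1})/T$ and $u-x_i = (\bx-z_i)/T$. Writing $e_i = f(x_i)-\min f$ and using convexity, we deduce
\[
e_i + \frac{\mu}{2}|x_i-y_i|^2 + \frac{\Delta}{2R^2}|z_i-\bx|^2
~\le~ \Big( 1-\frac1T \Big)e_{i-1} + \frac{\Delta}{2R^2}|z_{i-1}-\bx|^2 + \frac{\Delta}{8T}.
\]
Summing up to any index $m \le 4T$ gives
\[
\frac1T\sum_{i=0}^{m-1}e_i + \frac{\mu}{2}\sum_{i=1}^m|x_i-y_i|^2 + \frac{\Delta}{2R^2}|z_m-\bx|^2 ~\le~ 2\Delta.
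\]
Hence $z_m$ lies within distance $2R$ of $\bx$, and so does $x_m = (1-\frac1T)x_{m-1} + \frac1Tz_m$, completing the induction.

Taking $m=4T$, we see that the best iterate has error at most $\Delta/2$. By the Cauchy--Schwarz inequality we also have $\sum_i|x_i-y_i| \le 4R/\sqrt T$. The number of calls in the stage is therefore
\[
O\Big( \Lambda^4\Big( kT + \frac{MR}{\mu\sqrt T} \Big) \Big)
~=~ O\Big( \Lambda^4\Big( kT + \frac{MR^3}{\Delta T^{5/2}} \Big) \Big)
~=~ O(\Lambda^4kT).
\]
The values of $T$ over all the stages sum to $O(\Lambda + (\kappa/k)^{2/7})$, and the result follows.
\finpf

Under a growth condition we can finish superlinearly, by the mechanism of \cite{GU1}.

\begin{cor} \label{growth}
Suppose in addition that $f(x) \ge \min f + \frac{\sigma}{2}|x-\bx|^2$ for all $x$, where $\sigma>0$ is known. Then accuracy $\epsilon$ is attainable in
\[
\tilde O\Big( k + k^{5/7}\Big( \frac{MR}{\sigma} \Big)^{2/7} \Big)
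+ O\Big( k\log\log\Big( 4+\frac{\sigma^3}{M^2\epsilon} \Big) \Big)
\]
calls, where the factors hidden by the tilde are independent of $\epsilon$.
\end{cor}

\pf
Given a ball of radius $r$ containing $\bx$, Theorem \ref{main} with accuracy $\sigma r^2/8$ provides one of radius $r/2$. Repeat until the quantity $t = 16Mr/(3\sigma)$ is at most $\frac12$. Thereafter, each use of Lemma \ref{baseline} finds a point with error at most $\frac83Mr^3$. The growth condition then provides a new ball, for which $t$ is replaced by $t^{3/2}$.
\finpf

\section{Lower bounds}
Our adversary adapts the one that Woodworth and Srebro \cite{WS} used for finite sums. A chain of hidden directions is shared among the pieces, and each new link is placed in pieces that the method has not recently seen. Since our oracle must return a largest piece, we give the other pieces {\em decoy} links of equal value.

Consider a space containing mutually orthogonal subspaces $W_0,W_1,\ldots,W_k$, each of dimension $(k+1)T$, where $k \ge 2$ and $T \ge 1$ are integers. We treat the output of a method as a final query.

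\begin{lem} \label{adversary}
Fix twice continuously differentiable functions $p_1,\ldots,p_k$ on the space, and $\phi,\psi$ on $\R^2$, with $\phi(\cdot,0) = \psi(\cdot,0)$. If $T>1$, assume that $\phi$ and $\psi$ vanish at zero, along with their gradients and Hessians. Fix also a constant $v_0$.

For any deterministic method, there exist orthonormal vectors $u_j \in W_0$ and $w_{ij} \in W_i$, and sets $I_j \subset \{1,\ldots,k\}$ of size at least $k/2$ (for $j=1,\ldots,T$), with the following property. Write $v_j = u_j^Tx$, and define
\[
f_i(x) ~=~ p_i(x) + \sum_{j \,:\, i \in I_j}\psi(v_{j-1},v_j) + \sum_{j \,:\, i \not\in I_j}\phi(v_{j-1},w_{ij}^Tx).
\]
Then, for valid oracle responses for $\max_i f_i$, the first $T\lfloor k/2 \rfloor$ queries all satisfy $v_T=0$.
\end{lem}

\pf
Call the $j$th term of $f_i$ the link $(i,j)$. Divide the queries into $T$ rounds, each of length $\lfloor k/2 \rfloor$. At the start of round $j$, all the links of earlier rounds have been decided, and $v_{j-1}$ is defined.

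Given a query $x$ in round $j$, evaluate each piece provisionally. Use $p_i$ and the decided links, add $\phi(v_{j-1},0)$ if the link $(i,j)$ is undecided, and ignore later links. Select a piece $i$ of largest provisional value. If the link $(i,j)$ is undecided, declare $i \not\in I_j$ and choose the vector $w_{ij}$. Then return the value and derivatives of the decided part of $f_i$. At the end of the round, put all the undecided pieces into $I_j$, and choose $u_j$ and the unused vectors $w_{ij}$. We always choose each new unit vector orthogonal to the previous vectors and to all queries so far, as the dimensions permit.

At a query in round $j$, every link from a later round is evaluated at zero, and so contributes nothing up to second order. Any link $(i,j)$ undecided at that time has value $\phi(v_{j-1},0) = \psi(v_{j-1},0)$, whichever type it later receives. The provisional values are therefore correct, and the responses are valid. The vector $u_T$ is orthogonal to all the queries.
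\finpf

Apart from the constant $v_0$, the arguments of each link form a linear image of $x$ with norm at most $|x|$. The squares of these norms, over the links in one piece, sum to at most $2|x|^2$. Consequently, if the functions $p_i$ are quadratic, and $\phi$ and $\psi$ have $L$-Lipschitz Hessians, then each $f_i$ has a $2L$-Lipschitz Hessian.

\begin{thm} \label{lower}
For $k \ge 2$, any deterministic method achieving accuracy $\epsilon$ in all dimensions, on all maxima of $k$ convex functions with $M$-Lipschitz Hessians having a minimizer of norm at most $R$, needs
\[
\Omega\big( k + k^{7/9}\kappa^{2/9} + k^{4/7}\kappa^{2/7} \big)
\]
oracle calls in the worst case.
\end{thm}

\pf
Let $\theta = k^{-1/2}$ and $v_0 = a = R/(4\sqrt T)$, and denote by $P_i$ the orthogonal projection onto $W_i$. Given a constant $h \ge 0$ and a nonnegative convex function $\chi$ on $\R^2$, we apply Lemma \ref{adversary} with
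\[
p_i(x) = \frac h2|P_ix|^2, \qquad \phi(v,w) = \chi(v,w) - \frac h2w^2, \qquad \psi(v,v') = \chi(v-v',0).
\]
Each piece is then a sum of nonnegative convex terms: the values of $\chi$, and $\frac h2$ times the squared norm of the part of $P_ix$ orthogonal to the decoy vectors $w_{ij}$ (for $i \not\in I_j$). Averaging the pieces gives
\begin{equation} \label{average}
f(x) ~\ge~ \frac12\sum_{j=1}^T\chi(v_{j-1}-v_j,0).
\end{equation}
Whenever $v_T=0$, Jensen's inequality therefore shows $f(x) \ge \frac T2\chi(a/T,0)$. On the other hand, the point
\[
x^* ~=~ a\sum_j u_j + \theta a\sum_j\sum_{i \not\in I_j}w_{ij}
\]
has norm at most $R$. Providing that $\chi(0,0)=0$, it satisfies $f(x^*) \le T\chi(a,\theta a)$. We now make three choices of $\chi$.

\medskip\noindent
{\em A quadratic.}
Take $T=1$ and $\chi(v,w) = \frac h2(w-\theta v)^2$. The pieces are quadratic, $x^*$ is a minimizer, and the error $h\theta^2a^2/4$ exceeds $\epsilon$ for large $h$. Hence $\lfloor k/2 \rfloor$ calls are necessary.

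\medskip\noindent
{\em A cubic.}
Take $h=0$ and $\chi(v,w) = c_1M|w-\theta v|^3$, with the absolute constant $c_1>0$ small enough that the pieces have $M$-Lipschitz Hessians. Again $x^*$ is a minimizer. After fewer than $T\lfloor k/2 \rfloor$ calls, the error is
\begin{equation} \label{cubic}
\Omega\Big( \frac{M\theta^3a^3}{T^2} \Big) ~=~ \Omega\Big( \frac{MR^3}{k^{3/2}T^{7/2}} \Big).
\end{equation}

\medskip\noindent
{\em A quadratic disguised near zero.}
Fix a $C^\infty$ function $\omega$ on $\R^2$ that equals zero when $|z| \le 2$ and one when $|z| \ge 3$. Fix also a $C^\infty$ function $b$ on $\R$ that vanishes on $(-\infty,1]$, with $b''$ positive on $(1,4)$, zero elsewhere, and of integral one. The function $b(|\cdot|)$ is convex, has bounded third derivatives, and has positive definite Hessian when $2 \le |z| \le 3$. For $z=(v,w)$ and constants $s>0$ and $C_0 \ge 1$, define
\[
\chi(z) ~=~ \frac h2w^2 + h\theta\Big( \omega(z/s)\big( \tfrac12\theta v^2 - vw \big) + C_0s^2b(|z|/s) \Big).
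\]
For $|z| \le s$ this function is $\frac h2w^2$. For $|z| \le 2s$ and for $|z| \ge 3s$, it is the sum of the last term and either $\frac h2w^2$ or $\frac h2(w-\theta v)^2$, respectively. In between, the term involving $\omega$ has Hessian $O(h\theta)$. Hence, for a suitable absolute constant $C_0$, the function $\chi$ is convex, and therefore nonnegative. Its third derivatives are $O(h\theta/s)$. Choose
\[
s = \frac{\theta a}{12C_0T^2} \qquad \mbox{and} \qquad h = \frac{c_2Ms}{\theta},
\]
with the absolute constant $c_2>0$ small enough that the pieces have $M$-Lipschitz Hessians.

Set $E = h\theta^2a^2/(8T)$. Since $a/T \ge 3s$, we have $f(x) \ge 2E$ whenever $v_T=0$. Since $b(t) \le t$ for $t \ge 0$, we also have
\[
f(x^*) ~\le~ T \cdot C_0h\theta s\sqrt2\,a ~\le~ E.
\]
After fewer than $T\lfloor k/2 \rfloor$ calls, the error is therefore at least
\begin{equation} \label{disguised}
E ~=~ \Omega\Big( \frac{MR^3}{kT^{9/2}} \Big).
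\end{equation}

It remains to locate a minimizer. Suppose $f(x) \le E$. By (\ref{average}), those differences $v_{j-1}-v_j$ of size at least $3s$ have squares summing to at most $a^2/(2T)$. Hence $\sum_j|v_{j-1}-v_j| \le a/\sqrt2+3sT \le a$, so $|v_j| \le 2a$ for all $j$. Each decoy coordinate $w = w_{ij}^Tx$ satisfies either $|w| \le 3s$ or $\frac h2(w-\theta v_{j-1})^2 \le E$, so $|w| \le 3\theta a$. The rest of $P_ix$ has norm at most $\theta a$. The function $f$ does not depend on the remaining coordinates, and setting them to zero gives $|x|^2 \le 14Ta^2 < R^2$. Thus $f$ has a minimizer of norm at most $R$.

Finally, in (\ref{cubic}) and (\ref{disguised}) choose $T$ to be the integer part of a small multiple of $(\kappa/k^{3/2})^{2/7}$ and of $(\kappa/k)^{2/9}$, respectively. This gives the last two terms in the bound. If either integer part is zero, then the corresponding term is $O(k)$.
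\finpf

In the last two examples, the pieces are nonnegative, have values $O(MR^3)$ at $x^*$, and have Hessians $O(MR)$ within any distance $O(R)$ of it. We can therefore take $G = O(MR^2)$, so the logarithm $\Lambda$ in Theorem \ref{main} is $O(\log(2+k+\kappa))$.

\begin{cor}
No deterministic method satisfies a bound of the form $\tilde O(k+k^\alpha\kappa^\beta)$ with $\beta<2/7$, or with $\beta=2/7$ and $\alpha<5/7$.
\end{cor}

\pf
In the first case, fix $k$ and let $\kappa$ grow. In the second, take $\kappa = k^{7(1-\alpha)/2}$. The proposed bound is then $\tilde O(k)$, whereas $k^{7/9}\kappa^{2/9} = k^{1+(5-7\alpha)/9}$.
\finpf

\noindent
{\bf Note.}
Suppose instead that each call evaluates one piece of the method's own choosing. The adversary then needs no decoys. Taking $\phi=0$, $p_i=0$ and $\psi(v,v') = c_1M|v-v'|^3$ in the same argument leaves an error $\Omega(MR^3/T^{7/2})$. For large $\kappa$, deterministic methods in that model therefore need $\Omega(k\kappa^{2/7})$ calls. In this sense, being shown a largest piece is worth more than choosing which piece to see.

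\section{Minimizing nonconvex max functions}
Convexity entered our method through Theorem \ref{tool}. We end by showing that, without convexity, nothing improves on the baseline of Lemma \ref{baseline}. The Clarke subdifferential $\partial f(x)$ is the convex hull of the active gradients. Call a point {\em nearly $\epsilon$-stationary} if, within distance $\sqrt{\epsilon/M}$, there is a point where some subgradient has norm at most $\epsilon$.

\begin{thm}[Exact complexity for nonconvex max functions] \label{nonconvex}
\mbox{}\\
Consider maxima of $k \ge 2$ functions with $M$-Lipschitz Hessians, in any dimension, satisfying $f(0)-\inf f \le \Delta$. Providing that $\Delta\sqrt M\epsilon^{-3/2}$ exceeds an absolute constant, the deterministic oracle complexity of finding a nearly $\epsilon$-stationary point has order exactly
\[
k \, \frac{\Delta\sqrt M}{\epsilon^{3/2}}.
\]
\end{thm}

\pf
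For the upper bound, apply Lemma \ref{baseline} to the ball $X$ of radius $r = \frac13\sqrt{\epsilon/M}$ around the current point $x$. Its accuracy is better than $\epsilon r/3$. If it decreases the value by at least $\epsilon r/3$, move to the new point and repeat. This can happen at most $3\Delta/(\epsilon r)$ times. Otherwise $f(x) \le \min_X f + \frac23\epsilon r$. Any minimizer of $f+\epsilon|\cdot-x|$ over $X$ is then interior, so $f$ has a subgradient there of norm at most $\epsilon$.

For the lower bound we use links of the type introduced in \cite{CDHS}. Let $\Psi$ be a nondecreasing $C^\infty$ function equal to zero on $(-\infty,\frac12]$ and one on $[1,\infty)$, and let $\Phi = 2+\arctan$. Define
\[
\psi(v,v') = \Psi(-v)\Phi(-v') - \Psi(v)\Phi(v'), \qquad \phi(v,w) = \psi(v,0).
\]
Then $|\psi| \le 4$, and both partial derivatives of $\psi$ are nonpositive. The second is at most $-\frac12$ when $|v| \ge 1 \ge |v'|$. Enlarge the space by coordinates $y \in \R^k$ with mean $\bar y$, and apply Lemma \ref{adversary} with $v_0=1$ and $p_i = \sqrt k(y_i-\bar y)$. The pieces have $C_1$-Lipschitz Hessians, for an absolute constant $C_1 \ge 1$. Since the functions $p_i$ sum to zero, $f(0)-\inf f \le 8T$.

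Consider any point with $|v_T|<1$, and suppose that a convex combination $\sum_i\lambda_i\nabla f_i$ has norm at most $\frac18$ there. Its $y$-component shows $\sum_i|\lambda_i-1/k| \le \frac18$, so every set $I_j$ carries weight at least $\frac38$. Let $j$ be the first index with $|v_j|<1$. The component of the combination along $u_j$ is then at most $-\frac{3}{16}$, a contradiction.

Now let $\rho = \sqrt{8C_1\epsilon/M}$ and $T = \lfloor \Delta/(64\epsilon\rho) \rfloor$, and rescale the objective to $8\epsilon\rho f(\cdot/\rho)$. The pieces have $M$-Lipschitz Hessians, and the initial gap is at most $\Delta$. All subgradients have norm larger than $\epsilon$ at points closer than $\rho$ to the hyperplane $v_T=0$. Hence none of the first $T\lfloor k/2 \rfloor$ queries is nearly $\epsilon$-stationary.
\finpf

\subsubsection*{Remaining questions}
Theorems \ref{main} and \ref{lower} agree up to logarithms when $k$ is fixed, and when $\kappa$ is at most $k$ times a polylogarithmic factor. We have not determined the exact complexity in the remaining range. Our lower bounds also use the adversary's freedom to break ties, and do not cover randomized methods.

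\end{document}
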